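# One Recalibration for Every Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood label shift estimation (MLLS) plugs a classifier into the likelihood of unlabeled target data. Its existing guarantees rest on canonical calibration, and even testing that property takes a number of samples exponential in the number of classes $k$. In this paper, we remove the assumption. Any predictor, on any distribution, can be recalibrated once, from source data alone, so that MLLS converges at the parametric rate, up to logarithms, under every shift. We prove (i) a finite-sample bound with no miscalibration term; (ii) that MLLS can be made to match, with leading constant one, any family of moment-matching estimators, and even any accurate estimator at all, given polynomially more source data; and (iii) that recalibrating to accuracy $\epsilon$ takes $\widetilde\Theta(k/\epsilon^2)$ labeled examples, but superpolynomial time if noisy XOR is hard.

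## 1 Introduction

A classifier is usually trained once and then deployed on many populations. Under *label shift*, these populations share the class-conditional distributions $p(x|y)$ and differ in their label marginals. Adapting to a target population requires estimating the weights $w_y=p_t(y)/p_s(y)$ from unlabeled data.

Two kinds of estimator are in common use. Moment-matching methods such as BBSE [14] compare source and target averages of chosen features. They tolerate a miscalibrated predictor, but their accuracy depends on the features. MLLS [18] treats the predictor as the true posterior and maximizes the resulting likelihood. It needs no source examples at deployment, and after post-hoc calibration it outperforms BBSE empirically [1].

Garg, Wu, Balakrishnan and Lipton [8] connected the two approaches. They showed that BBSE roughly corresponds to MLLS with a coarse calibration, and that MLLS is consistent for a canonically calibrated predictor with an invertible confusion matrix. Their error bound contains the canonical calibration error as an additive term. They asked for a calibration scheme designed for label shift estimation.

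The standard schemes each have a defect. A parametric calibrator leaves a bias that need not vanish with more data. Coarse binning discards information. Fine binning needs exponentially many cells in $k$.

In this paper, we give a scheme with none of these defects. It targets only the identities that maximum likelihood uses, a requirement we call *shift calibration*.

First, we show that $n$ source examples suffice to shift-calibrate any predictor at level $\widetilde O(k/n)$, for all shifts at once (Theorem 1). Second, we show that MLLS then has parametric error, including when classes are absent from the target (Theorem 2). Third, we show that MLLS subsumes other estimators. It is as efficient as the best moment-matching rule in a prescribed class, even though the best rule depends on a shift that is unknown at calibration time (Theorem 3). With polynomially more source data, the comparison extends to arbitrary estimators (Theorem 4). Finally, we show that the sample size is optimal up to a logarithm, and that the remaining obstacle is computational (Theorem 5).

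In summary, we contribute (i) a calibration notion that suffices for MLLS and is learnable without distributional assumptions; (ii) error and efficiency guarantees for the resulting estimator; and (iii) statistical and computational lower bounds.

## 2 Problem Setup

Let $\mathcal X$ be a standard Borel space and $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. We observe $n\ge 2$ iid labeled examples from the source distribution $P_s$, and $m$ iid unlabeled target examples. As in [8], the source label marginal $p$ is known and positive. This can be arranged by subsampling the source to a chosen marginal. Define

$$\mathcal W=\{w\ge0:p^Tw=1\},\qquad \mathcal W_B=\{w\in\mathcal W:\|w\|_\infty\le B\},\qquad \mathcal T=\{u:p^Tu=0\}.$$

For any $u\in\mathbb R^k$, write $\mathbb E_u h=\mathbb E_s[u_y\,h(x)]$. For $w\in\mathcal W$, this is the expectation under the target input distribution $P_w=\sum_y w_yp_y\,p(\cdot|y)$.

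A predictor maps $\mathcal X$ to the simplex $\Delta^{k-1}$. As in Section 4.4 of [8], it may be random. It then uses fresh randomness on each input, and expectations include that randomness. The MLLS estimate for a predictor $g$ is

$$\widehat w\in\arg\max_{v\in\mathcal W}\ \frac1m\sum_{i=1}^m\log g(x_i)^Tv. \tag{1}$$

We also allow maximization over $\mathcal W_B$, and write $m=\infty$ for the population objective.

A predictor $f$ is *canonically calibrated* if $f(x)=f_c(x):=P_s(y=\cdot\,|f(x))$. Its Brier score is $\mathrm{Br}(f)=\mathbb E_s\|e_y-f(x)\|_2^2$. Its soft confusion matrix is $C_f=\mathbb E_s[f(x)e_y^T]$.

To specify which information recalibration must retain, we fix a class $\mathcal H$ of features $h:\mathcal X\to[-1,1]$. Let $D$ be the logarithm of the size of the smallest subset of $\mathcal H$ that covers it to within $1/n$ in sup norm. The features used by soft BBSE form the class

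$$\mathcal H_f=\{a^Tf:\|a\|_\infty\le1\},$$

which has $D=O(k\log n)$. Throughout, $C$ is a universal constant whose value may change between uses.

## 3 Prior Work

**Label shift estimation.** Moment-matching estimators include BBSE [14], RLLS [3] and distribution feature matching [5]. Semiparametric methods improve their efficiency [13, 19]. All of these combine source and target statistics in an estimating equation. For MLLS, Lecestre [12] strengthened the analysis of [8] with robust non-asymptotic bounds. Those bounds retain a misspecification term, which vanishes under canonical calibration. To our knowledge, no earlier work removes that term at a parametric rate for an arbitrary predictor while retaining the predictor's information.

**Relaxations of calibration.** Testing canonical calibration requires exponentially many samples in $k$ [9]. Calibration against a restricted family of tests can take only polynomially many [6, 22], and our notion belongs to this family. Kim et al. [11] used multicalibration to prepare one predictor for many covariate shifts. Marcussen et al. [15] used it to characterize distinguishability from several samples.

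**Techniques.** Our algorithm is a form of defensive forecasting [21], with product weights [4] and online-to-batch conversion [17]. Variance-sensitive multicalibration bounds of a related kind appear in [16]. We use the midpoint argument for convex likelihoods [20] and the Hájek projection [10]. Gopalan, Hu and Rothblum [9] derived hardness of calibration auditing from random XOR. We adapt that idea to the accuracy of MLLS itself.

## 4 Shift Calibration

We first isolate what the likelihood needs from a predictor, and then show how to obtain it. Proofs are in Appendix A.

### 4.1 Score Identities

Call a pair $(v,u)$ *admissible* if $v>0$ and $v\pm u\in\mathcal W$. Its *score* is

$$s_{v,u}(z)=\frac{z^Tu}{z^Tv}\in[-1,1],\qquad z\in\Delta^{k-1}.$$

This is the derivative of $\log z^Tv$ in the direction $u$. Write $s=s_{v,u}(g(x))$. If $g$ is the true posterior, then $\mathbb E_u\phi=\mathbb E_v[s\phi]$ for every bounded $\phi$. The cases $\phi=1$ and $\phi=s$ are the Bartlett identities. We ask for approximate versions of these two cases, and of the identity for the features

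$$\overline{\mathcal H}=\{(h-c)/2,\ (h-c)^2/4\ :\ h\in\mathcal H,\ |c|\le1\}.$$

**Definition 1 (Shift calibration).** A predictor $g$ is *$(\rho,\mathcal H)$-shift calibrated* if, for every admissible $(v,u)$ with $\min_yv_y\ge\rho$, and with $r=\rho\|v\|_\infty$,

$$|\mathbb E_v s|\le\sqrt{r\,\mathbb E_vs^2}+r, \tag{2}$$

$$|\mathbb E_u\phi-\mathbb E_v[s\phi]|\le\sqrt{r\,\mathbb E_v\phi^2}+r\qquad\text{for all }\phi\in\overline{\mathcal H}\cup\{s\}. \tag{3}$$

The errors scale with second moments. This keeps the conditions useful in directions where the data carry little information.

**Theorem 1 (Recalibration).** For every predictor $f$, class $\mathcal H$ and $\delta\in(0,1)$, there is a procedure that maps $n$ labeled source examples to a predictor $g$ with the following property. For every source distribution, with probability at least $1-\delta$, the predictor $g$ is $(\rho,\mathcal H)$-shift calibrated and $\mathrm{Br}(g)\le\mathrm{Br}(f)+\rho$, where

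$$\rho=C\,\frac{k\log n+D+\log(1/\delta)}{n}.$$

If the features in $\mathcal H$ are functions of $f(x)$, then $g$ is a post-processing of $f(x)$.

### 4.2 The Recalibration Procedure

A *test* is a measurable function $\xi:\mathcal X\times\Delta^{k-1}\times\mathcal Y\to[-1,1]$ that is continuous in its second argument. It is *fair* if there is a vector $c\in\mathcal T$ such that

$$\sum\nolimits_y z_y\,\xi(x,z,y)=c^Tz\qquad\text{for all }x,z.$$

Ordinary calibration tests have $c=0$. We need $c\neq0$ to obtain (2), whose natural test is $v_ys$. Replacing that test by $v_ys-u_y$ would make $c$ vanish, but would add label noise whose variance does not shrink with $\mathbb E_vs^2$. The algorithm therefore subtracts $c$ when it predicts, and leaves it out when it updates.

> **Algorithm 1.** The inputs are fair tests $\xi_1,\dots,\xi_M$ with vectors $c_1,\dots,c_M$, and source examples $(x_t,y_t)_{t\le n}$.
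>
> Set $\Phi_0(j,\eta)=1$ for all $j\le M$ and $\eta\in\{\pm2^{-1},\dots,\pm2^{-n}\}$. For $t=1,\dots,n$:
>
> 1. For each $x$, let $g_t(x)$ be a point $z\in\Delta^{k-1}$ such that, for every $y$,
> $$G_t(x,z)_y:=\sum_{j,\eta}\Phi_{t-1}(j,\eta)\,\eta\,\big(\xi_j(x,z,y)-c_{j,y}\big)\le0.$$
> 2. Set $\Phi_t(j,\eta)=\Phi_{t-1}(j,\eta)\big(1+\eta\,\xi_j(x_t,g_t(x_t),y_t)\big)$.
>
> Output the random predictor $g(x)=g_\tau(x)$, with $\tau$ uniform on $\{1,\dots,n\}$.

Write $\mathbb E\xi$ for $\mathbb E_s\,\xi(x,g(x),y)$.

**Lemma 1.** Algorithm 1 is well defined. Let $\lambda=\log(4nM/\delta)/n$. With probability at least $1-\delta$,

$$|\mathbb E\xi_j|\le6\sqrt{\lambda\,\mathbb E\xi_j^2}+8\lambda\qquad\text{for all }j.$$

Theorem 1 follows because the scores form a family with only $2k$ parameters. Randomization is unnecessary for continuous data.

**Proposition 1.** Suppose that some known real statistic of $x$, such as a coordinate of $f(x)$, has no atoms. Then, using $n$ further source inputs, Theorem 1 holds with a deterministic $g$ and with $\rho$ multiplied by $C\log(n/\delta)$.

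## 5 Theoretical Analysis of MLLS

We now analyze the unmodified estimator (1). In Theorems 2 and 3, $g$ is a fixed $(\rho,\mathcal H)$-shift calibrated predictor, and probabilities refer to the target sample. Proofs are in Appendix B.

### 5.1 An Error Bound for Every Shift

We allow the target distribution $Q$ to violate label shift. The violation is measured by the Hellinger distance, $d^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$.

**Theorem 2 (Error of MLLS).** Let $w\in\mathcal W_B$, and draw the target sample from any $Q$. Let $\widehat w$ be an MLLS estimate over $\mathcal W$ or $\mathcal W_B$. Set

$$R=B\rho+\frac{k\log(2Bm)+\log(1/\delta)}m+d^2(Q,P_w),\qquad\theta=\min\Big\{1,\frac B{\|\widehat w-w\|_\infty}\Big\}.$$

With probability at least $1-\delta$, for all $h\in\mathcal H$,

$$\theta\,\big|\mathbb E_{\widehat w}h-\mathbb E_wh\big|\le C\Big(\sqrt{R\,\mathrm{Var}_wh}+R\Big).$$

For $m=\infty$, the bound holds surely, without the middle term of $R$.

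The factor $\theta$ equals one whenever $\|\widehat w\|_\infty\le B$. Thus MLLS matches every moment in $\mathcal H$, and the size of $\mathcal H$ costs only source data.

**Corollary 1.** Suppose that $\mathcal H\supseteq\mathcal H_f$ and that the smallest singular value $\sigma_{\min}$ of $C_f$ is positive. Let $\nu\le1$ be the largest eigenvalue of $\mathrm{Cov}_w(f)$. On the event of Theorem 2,

$$\min\{\|\widehat w-w\|_2,\,B\}\le\frac C{\sigma_{\min}}\big(\sqrt{\nu R}+R\big).$$

If $\widehat w\in\mathcal W_B$, then $\|C_f(\widehat w-w)\|_1\le C\sqrt R$, even when $\sigma_{\min}=0$.

Under label shift with $\mathcal H=\mathcal H_f$ and $B=\|w\|_\infty$, we have

$$R=\widetilde O\Big(\frac km+\frac{k\|w\|_\infty}n\Big).$$

In contrast to Theorem 3 of [8], the bound has no calibration-error term and needs no lower bound on $f(x)^Tw$. The only requirement on $f$ is the invertibility that BBSE also needs.

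### 5.2 Efficiency

We next identify the leading constant. Fix $w\in\mathcal W$ with $\min_yw_y\ge\rho$. Put $r=\rho\|w\|_\infty$ and $|u|_w=\max_y|u_y|/w_y$. For $u\in\mathcal T$ and $c\in\mathbb R^k$, define

$$I_{\mathcal H}(u)=\sup_{h\in\mathcal H}\frac{(\mathbb E_uh)^2}{\mathrm{Var}_wh+r},\qquad\kappa=\inf_{u\in\mathcal T,\ |u|_w=1}I_{\mathcal H}(u),\qquad V(c)=\sup_{u\in\mathcal T\setminus\{0\}}\frac{(c^Tu)^2}{I_{\mathcal H}(u)}.$$

Here $I_{\mathcal H}$ is the Fisher information accessible through $\mathcal H$, and $V$ is the corresponding Cramér–Rao bound.

**Theorem 3 (Efficiency of MLLS).** Draw the target sample from $P_w$, and suppose that $\kappa\ge C(r+k/(\delta m))$. Then $\widehat w-w=Z+E$, where $Z$ is an average of $m$ iid centered vectors and

$$\mathbb E(c^TZ)^2\le\Big(1+C\sqrt{r/\kappa}\Big)\frac{V(c)}m\qquad\text{for all }c.$$

With probability at least $1-\delta$, the remainder satisfies

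$$\sqrt{I_{\mathcal H}(E)}\le C\Big(\sqrt r+\frac k{\delta m\sqrt\kappa}\Big).$$

Since $(c^TE)^2\le V(c)I_{\mathcal H}(E)$, the remainder is negligible in every direction once $mr\ll1$ and $m\kappa\gg k^2/\delta^2$. Both requirements are polynomial in $k$.

**Comparison with moment matching.** Suppose that $\psi=bh+b'$, with $h\in\mathcal H$, satisfies $\mathbb E_v\psi=c^Tv$ for all $v\in\mathcal W$. Averaging $\psi$ over the target sample is then a moment-matching estimator with exact source moments. BBSE with the exact confusion matrix is an example. The definition of $I_{\mathcal H}$ gives

$$V(c)\le\mathrm{Var}_w\psi+b^2r.$$

One predictor therefore matches the best such rule, separately for each shift and each direction.

**The role of miscalibration.** Add the scores $s_{v,u}(f)$ with $1/n\le v_y\le n$ to $\mathcal H$. This increases $D$ by $O(k\log n)$. Take $|u|_w=1$ and $\|w\|_\infty\le n$, and write $h=s_{w,u}(f)$ and $s_c=s_{w,u}(f_c)$. Then $\mathbb E_uh=\mathbb E_w[s_ch]$, and the inequality $a^2/b\ge2a-b$ yields

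$$I_{\mathcal H}(u)\ge\mathbb E_ws_c^2-\mathbb E_w(s_c-h)^2-r.$$

The first term is the Fisher information of the exactly calibrated predictor $f_c$. After shift calibration, the miscalibration of $f$ costs only a second-order amount of information, and it leaves no persistent bias.

### 5.3 Matching an Arbitrary Estimator

Garg et al. [8] found a calibration method under which MLLS behaves like BBSE. We show that a corresponding method exists for every estimator. Let $p_{\min}=\min_yp_y$.

**Theorem 4.** Let $A$ be any estimator with values in $\mathcal W$ that uses $n_0$ source and $m$ target examples. Let $\delta\in(0,1)$, and let $\epsilon>0$ be smaller than a universal constant. There is a procedure that uses $\mathrm{poly}(n_0,m,1/p_{\min},1/\epsilon,\log(1/\delta))$ source examples and no target examples, and whose output $g$ has the following property with probability at least $1-\delta$.

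Take any positive $w\in\mathcal W$ and any matrix $\Sigma\succeq m^{-2}\mathrm{Id}$ such that:

1. $\mathbb E[(A-v)(A-v)^T]\preceq\Sigma$ under every shift $v\in\mathcal W$ with $|v-w|_w\le\epsilon$.
2. $\sqrt{\Sigma_{yy}}\le\min\{\epsilon^2,\epsilon\delta/k\}\,w_y$ for all $y$.

Then MLLS with $g$, on $m$ examples from $P_w$, satisfies $\widehat w-w=Z+E$, where

$$\mathbb E[ZZ^T]\preceq(1+C\epsilon)\Sigma,\qquad\Pr\big(E^T\Sigma^{-1}E\le C\epsilon^2\big)\ge1-\delta.$$

The first condition uses a neighborhood of $w$ in order to exclude estimators that simply guess $w$. The second asks that $A$ has small relative error. Otherwise $A$ is unrestricted. It may fit a generative model, cluster the target data, or retrain a network on both samples.

## 6 The Cost of Recalibration

To state lower bounds, we use a task much weaker than shift calibration.

**Definition 2.** In the task $\mathrm{REC}(k,\epsilon)$, the marginal $p$ is uniform, and the learner receives $f$ and labeled source examples. With probability at least $3/4$, it must output a possibly random predictor $g$ such that:

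- (a) $\mathrm{Br}(g)\le\mathrm{Br}(f)+\epsilon^2$.
- (b) For every $w\in\mathcal W_2$, every population MLLS estimate $w_g$ over $\mathcal W_2$ satisfies $\|C_f(w_g-w)\|_1\le\epsilon$.

Condition (a) is the usual requirement that recalibration should not degrade the predictor [9]. Condition (b) asks that MLLS nearly solve the BBSE equations.

For the computational bound, let $k=2d$ and identify labels with pairs $\ell=(i,b)\in[d]\times\{\pm1\}$. For $\omega\in\{\pm1\}^d$, put $\omega(\ell)=b\,\omega_i$. Let $\mathcal D_{\omega,\alpha}$ be the law on $\mathcal Y^q$ whose density relative to the uniform law is

$$1+\alpha\prod\nolimits_{j=1}^q\omega(\ell_j).$$

The *noisy XOR hypothesis* states that for every $a$ there is a $q\ge2$ with the following property. No polynomial-time algorithm, given $d^a$ samples, distinguishes the uniform law from $\mathcal D_{\omega,1/2}$ with uniformly random $\omega$, with success probability $2/3$ in both cases. See [2, 7] for background and evidence.

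**Theorem 5.** Let $k$ be even, and let $\epsilon$ be smaller than a universal constant.

1. $\mathrm{REC}(k,\epsilon)$ can be solved with $O(k\epsilon^{-2}\log(k/\epsilon))$ examples, and it requires $\Omega(k\epsilon^{-2})$ examples.
2. Under the noisy XOR hypothesis, no algorithm solves it with training and evaluation time $\mathrm{poly}(k,1/\epsilon)$.

The proof is in Appendix C. The hard instances have well-conditioned confusion matrices, so BBSE handles them easily. The difficulty lies in preparing a single predictor for all shifts in advance.

## 7 Conclusion

MLLS can be justified without canonical calibration. One recalibration, with a sample size nearly linear in $k$, gives parametric error under every shift. With enough source data, it also lets MLLS match other estimators on the same target sample.

Two limitations remain. Our procedure takes time exponential in $k$, and Theorem 5 indicates that a polynomial-time version would need further assumptions. Also, the sharp comparisons in Theorems 3 and 4 use more source than target data. We do not know the smallest source overhead for which they hold.

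## A Proofs from Section 4

### Proof of Lemma 1

**Step 1: existence of $g_t$.** Fix $t$ and $x$, and write $G(z)=G_t(x,z)$. Fairness gives $z^TG(z)=0$. Let $G^+$ be the coordinatewise positive part. By Brouwer's theorem, the map

$$z\mapsto\frac{z+G^+(z)}{1+\|G^+(z)\|_1}$$

has a fixed point in the simplex. At that point $G^+=\|G^+\|_1z$, so

$$\|G^+\|_2^2=(G^+)^TG=\|G^+\|_1\,z^TG=0.$$

Hence $\{z:G(z)\le0\}$ is nonempty and compact. Since $G$ is continuous in $z$ and measurable in $x$ and the past, the Kuratowski–Ryll-Nardzewski theorem gives a measurable choice of $g_t$.

**Step 2: the weights stay small.** The increment of $\sum_{j,\eta}\Phi_t(j,\eta)$ at time $t$ is

$$G_t(x_t,g_t(x_t))_{y_t}+\sum_{j,\eta}\Phi_{t-1}(j,\eta)\,\eta\,c_{j,y_t}.$$

The first term is nonpositive. The second has mean zero given the first $t-1$ examples, because $p^Tc_j=0$. The final total weight therefore has expectation at most $2nM$. By Markov's inequality, with probability at least $1-\delta/2$, every $\Phi_n(j,\eta)$ is at most $4nM/\delta$.

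**Step 3: passing to the population.** For a fresh source example $(x,y)$, define

$$\mu_t(j,\eta)=\mathbb E_s\frac1{1+\eta\,\xi_j(x,g_t(x),y)},\qquad\Psi(j,\eta)=\frac1{\Phi_n(j,\eta)\prod_t\mu_t(j,\eta)}.$$

Each $\Psi(j,\eta)$ is a product of positive factors with conditional mean one. With probability at least $1-\delta/2$, all of them are at most $4nM/\delta$. On both events,

$$\sum_t(1-\mu_t)\le-\sum_t\log\mu_t=\log(\Phi_n\Psi)\le2n\lambda.$$

For $|a|\le1/2$, we have $1-1/(1+a)\ge a-2a^2$. Hence $\eta\,\mathbb E\xi_j-2\eta^2\,\mathbb E\xi_j^2\le2\lambda$. Using both signs of $\eta$ gives

$$|\mathbb E\xi_j|\le2\eta\,\mathbb E\xi_j^2+2\lambda/\eta\qquad\text{for }\eta\in\{2^{-1},\dots,2^{-n}\}.$$

Let $\eta_*=\min\{1/2,(\lambda/\mathbb E\xi_j^2)^{1/2}\}$, which is at least $2^{-n}$. Choosing a grid value $\eta\in[\eta_*/2,\eta_*]$ proves the lemma. ∎

### Proof of Theorem 1

We may take $\rho\ge2/n$. The left sides of (2) and (3) are at most $2$, so both conditions hold trivially when $\|v\|_\infty>n$. It remains to treat admissible pairs with $1/n\le v_y\le n$ for all $y$. Consider the tests

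$$\xi^{(1)}=\frac{v_y\,s_{v,u}(z)}{\|v\|_\infty},\qquad\xi^{(2)}=\frac{(u_y-v_y\,s_{v,u}(z))\,\phi}{2\|v\|_\infty},\qquad\xi^{(3)}=\frac{(f(x)-z)^T(e_y-z)}2,$$

where $\phi$ is $s_{v,u}(z)$ or a member of $\overline{\mathcal H}$. Since $|u|\le v$, all take values in $[-1,1]$. The first is fair with $c=u/\|v\|_\infty$. The others are fair with $c=0$.

For two admissible pairs, write $s=s_{v,u}(z)$ and $s'=s_{v',u'}(z)$. Then

$$|s-s'|=\frac{|z^T(u-u')-s'\,z^T(v-v')|}{z^Tv}\le\frac{\|u-u'\|_\infty+\|v-v'\|_\infty}{\min_yv_y}. \tag{4}$$

Divide $[-n,n]^{2k}$ into cells of side $n^{-2}$, and choose one of our pairs from each cell that contains one. Also take $1/n$-covers of $\mathcal H$ and of the centering constants in $[-1,1]$. By (4) and $\|v\|_\infty\ge1$, the resulting tests approximate every test above to within $C/n$ in sup norm. Their number $M$ satisfies $\log M\le C(k\log n+D)$.

Run Algorithm 1 on this finite family. Since $\lambda\ge1/n$, Lemma 1 gives

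$$|\mathbb E\xi|\le C\Big(\sqrt{\lambda\,\mathbb E\xi^2}+\lambda\Big) \tag{5}$$

for every test in the full family. Using $v_y^2\le\|v\|_\infty v_y$, we have

$$\mathbb E(\xi^{(1)})^2\le\frac{\mathbb E_vs^2}{\|v\|_\infty},\qquad\mathbb E(\xi^{(2)})^2\le\frac{\mathbb E_v\phi^2}{\|v\|_\infty}.$$

Multiplying (5) by the normalizing factors gives (2) and (3) for $\rho\ge C\lambda$.

Finally, put $b=\mathbb E_s\|f-g\|_2^2$. Then $\mathbb E(\xi^{(3)})^2\le b/2$, so

$$\mathrm{Br}(g)-\mathrm{Br}(f)=4\,\mathbb E\xi^{(3)}-b\le C(\sqrt{\lambda b}+\lambda)-b\le C\lambda.\qquad∎$$

### Proof of Proposition 1

The $n$ additional values of the statistic cut the real line into $n+1$ intervals. Each interval has source mass greater than $\mu\le1$ with probability $(1-\mu)^n$. With probability at least $1-\delta$, all masses are therefore at most $\mu=\log((n+1)/\delta)/n$.

Draw an independent uniform index $\tau_I$ for each interval $I$, and predict with $g_{\tau_I}$ on $I$. Fix a test $\xi$ in the finite family. Its expectation under this deterministic predictor is a sum of independent terms, one per interval. The sum has mean $\mathbb E\xi$, and each term is bounded by $\mu$. By Cauchy–Schwarz, the total variance is at most $\mu\,\mathbb E\xi^2$.

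Bernstein's inequality and a union bound give deviation at most $C(\sqrt{\lambda'\,\mathbb E\xi^2}+\lambda')$, where $\lambda'=n\mu\lambda$. The same bound applies to $\xi^2$. It shows that $\mathbb E\xi^2$ is at most twice its deterministic counterpart plus $C\lambda'$. Hence (5) holds for the deterministic predictor with $\lambda'$ in place of $\lambda$. Rescaling $\delta$ finishes the proof. ∎

## B Proofs from Section 5

### Proof of Theorem 2

The claim is trivial if $R>1/2$, so assume otherwise. Note that $B\ge1$.

**Step 1: a nonnegative empirical score.** Put $\gamma=\max\{2\rho,1/m\}\le2R$, and define

$$\widetilde w=(1-\gamma)w+\gamma\mathbf 1,\qquad u=\frac\theta2(\widehat w-\widetilde w),\qquad v=\widetilde w+u.$$

The point $\widetilde w$ is feasible for MLLS. The pair $(v,u)$ is admissible, with $v\ge\widetilde w/2\ge\gamma/2\ge\rho$ and $\|v\|_\infty\le2B$.

On the segment from $\widetilde w$ to $\widehat w$, the objective is concave and maximized at $\widehat w$. Its derivative at $v$ in the direction $u$ is therefore nonnegative. Writing $s=s_{v,u}(g(x))$ and $\widehat{\mathbb E}$ for the target sample average, we have $\widehat{\mathbb E}s\ge0$.

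**Step 2: concentration.** The possible values of $v$ have a net of mesh $\gamma/m$ and size at most $(3Bm^2)^k$. Since $u=v-\widetilde w$, inequality (4) shows that this net approximates the scores to within $4/m$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$0\le\mathbb E_Qs+C\Big(\sqrt{R\,\mathbb E_Qs^2}+R\Big). \tag{6}$$

For $m=\infty$, this follows directly from Step 1.

For $|s|\le1$ and any law $P$, the triangle and Cauchy–Schwarz inequalities give

$$\sqrt{\mathbb E_Qs^2}\le\sqrt{\mathbb E_Ps^2}+d(Q,P),\qquad|\mathbb E_Qs-\mathbb E_Ps|\le d(Q,P)\Big(\sqrt{\mathbb E_Qs^2}+\sqrt{\mathbb E_Ps^2}\Big).$$

Take $P=P_{\widetilde w}$. Since $d^2(P_w,P_{\widetilde w})\le2\gamma$, we have $d^2(Q,P)\le CR$. Let $J=\mathbb E_vs^2$. Since $\widetilde w\le2v$, we have $\mathbb E_{\widetilde w}s^2\le2J$. Thus (6) implies

$$0\le\mathbb E_{\widetilde w}s+C(\sqrt{RJ}+R).$$

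**Step 3: applying shift calibration.** Here $r=\rho\|v\|_\infty\le2R$. By (2), and by (3) with $\phi=s$,

$$\mathbb E_{\widetilde w}s=\mathbb E_vs-\mathbb E_us\le-J+2(\sqrt{rJ}+r).$$

Combining this with Step 2 gives $J\le CR$. By (3) and Cauchy–Schwarz, every $\phi\in\overline{\mathcal H}$ then satisfies

$$|\mathbb E_u\phi|\le C\Big(\sqrt{R\,\mathbb E_v\phi^2}+R\Big). \tag{7}$$

Take $\phi=(h-\mathbb E_wh)/2$. Applying (7) to $\phi^2$, and using $\phi^4\le\phi^2$, gives

$$\mathbb E_v\phi^2=\mathbb E_{\widetilde w}\phi^2+\mathbb E_u\phi^2\le\tfrac14\mathrm{Var}_wh+\gamma+C\Big(\sqrt{R\,\mathbb E_v\phi^2}+R\Big).$$

Hence $\mathbb E_v\phi^2\le\mathrm{Var}_wh+CR$. Finally,

$$\theta\,|\mathbb E_{\widehat w}h-\mathbb E_wh|\le4|\mathbb E_u\phi|+4\gamma,$$

and (7) completes the proof. ∎

### Proof of Corollary 1

Let $\Delta=\widehat w-w$, so that $\mathbb E_\Delta[a^Tf]=a^TC_f\Delta$. Taking $a$ to be the unit vector along $C_f\Delta$ gives

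$$\theta\,\sigma_{\min}\|\Delta\|_2\le C(\sqrt{\nu R}+R).$$

The first claim follows because $\theta\|\Delta\|_2\ge\min\{\|\Delta\|_2,B\}$. For the second, $\theta=1$. Take $a=\mathrm{sign}(C_f\Delta)$ if $R\le1$, and use $\|C_f\Delta\|_1\le2$ otherwise. ∎

### Proof of Theorem 3

**Step 1: $g$ retains the information in $\mathcal H$.** Extend $s_{w,u}$ linearly to all $u\in\mathcal T$, and define $\|u\|^2=\mathbb E_w\,s_{w,u}(g(x))^2$. If $|u|_w=1$, then $(w,u)$ is admissible. Apply (3) to $\phi=(h-\mathbb E_wh)/2$, and use $\mathbb E_u1=0$. This gives

$$|\mathbb E_uh|\le(\|u\|+\sqrt r)\sqrt{\mathrm{Var}_wh}+2r\le(\|u\|+3\sqrt r)\sqrt{\mathrm{Var}_wh+r}.$$

By the definition of $\kappa$ and homogeneity,

$$\|u\|\ge\Big(1-3\sqrt{r/\kappa}\Big)\sqrt{I_{\mathcal H}(u)}\qquad\text{for all }u\in\mathcal T. \tag{8}$$

Since $\kappa\ge36r$, the function $\|\cdot\|$ is a Euclidean norm on $\mathcal T$, and $|u|_w\le K\|u\|$ with $K=2/\sqrt\kappa$. We use its inner product for the rest of the proof.

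**Step 2: moments of the score.** Define the random vector $S\in\mathcal T$ by $\langle S,u\rangle=s_{w,u}(g(x))$, where $x\sim P_w$. Then $\mathbb E[S\otimes S]=\mathrm{Id}$. Also $\|S\|\le K$, because $|s_{w,u}|\le|u|_w$. By (2),

$$|\langle\mathbb ES,u\rangle|\le\sqrt r\,\|u\|+r|u|_w\le2\sqrt r\,\|u\|.$$

Let $\overline S$ and $\widehat M$ be the sample averages of $S$ and $S\otimes S$. We have

$$\mathbb E\|\overline S-\mathbb ES\|^2\le k/m,\qquad\mathbb E\|\widehat M-\mathrm{Id}\|_F^2\le K^2k/m.$$

Put $t=2\sqrt r+\sqrt{2k/(\delta m)}$. By Markov's inequality, with probability at least $1-\delta$,

$$\|\overline S\|\le t,\qquad\|\widehat M-\mathrm{Id}\|_{\rm op}\le Kt.$$

The hypothesis on $\kappa$ ensures that $Kt\le1/100$.

**Step 3: expansion of the maximizer.** The objective at $w+u$, minus its value at $w$, is

$$F(u)=\frac1m\sum_i\log(1+\langle S_i,u\rangle).$$

On the ball $\|u\|\le4t$, we have $|\langle S_i,u\rangle|\le|u|_w\le0.04$. In particular, $w+u$ lies in the relative interior of $\mathcal W$. Since $\log(1+a)\le a-a^2/3$ for $|a|\le1/2$, on this ball

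$$F(u)\le t\|u\|-0.33\|u\|^2.$$

This is negative on the boundary. By concavity, $\widehat u=\widehat w-w$ lies inside the ball, and it is a stationary point of $F$. Stationarity reads

$$\overline S=\widetilde M\widehat u,\qquad\widetilde M=\frac1m\sum_i\frac{S_i\otimes S_i}{1+\langle S_i,\widehat u\rangle}.$$

We have $\|\widetilde M-\mathrm{Id}\|_{\rm op}\le10Kt$, so $\|\widehat u-\overline S\|\le40Kt^2$.

Set $Z=\overline S-\mathbb ES$ and $E=\widehat u-Z$. Then $\mathbb E[Z\otimes Z]\preceq\mathrm{Id}/m$, which means

$$\mathbb E(c^TZ)^2\le\frac1m\sup_{u\in\mathcal T\setminus\{0\}}\frac{(c^Tu)^2}{\|u\|^2}.$$

Moreover,

$$\|E\|\le2\sqrt r+40Kt^2\le C\Big(\sqrt r+\frac k{\delta m\sqrt\kappa}\Big).$$

Both claims now follow from (8). ∎

### Proof of Theorem 4

Randomly permuting the target inputs does not change the law of $A$, so we may assume that $A$ is symmetric in them.

**Step 1: extracting features from $A$.** For $v\in\mathcal W$, let $F_v(x)$ be the expectation of $A$ when its first target input is $x$ and the others are drawn from $P_v$. The expectation also covers the source sample of $A$ and its internal randomness.

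Form $N$ independent batches. Each contains a source sample of size $n_0$, and examples $x_{i,y}\sim p(\cdot|y)$ for $2\le i\le m$ and $y\in\mathcal Y$. In each batch, run $A$ on $(x,x_{2,y_2},\dots,x_{m,y_m})$. Take the expectation over its internal randomness and over iid labels $y_i$ with probabilities $v_yp_y$. Let $\widehat F_v(x)$ be the average of the results over batches. It is unbiased for $F_v(x)$.

Both $F_v$ and $\widehat F_v$ take values in $\mathcal W$, so their Euclidean norms are at most $1/p_{\min}$. By coupling the labels, both are $(2m/p_{\min})$-Lipschitz in $v$ for the sup norm, uniformly in $x$.

Put $\zeta=\epsilon p_{\min}/m^2$. For fixed $v$, the error $\|\widehat F_v-F_v\|_{L^2(P_s)}$ has mean at most $1/(p_{\min}\sqrt N)$. Changing one batch changes it by at most $2/(p_{\min}N)$. McDiarmid's inequality and a net over $v$ show that polynomially many batches give

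$$\sup_v\|\widehat F_v-F_v\|_{L^2(P_s)}\le\zeta$$

with probability at least $1-\delta/3$. Here we use $k\le1/p_{\min}$. Polynomially many source examples fill the batches with probability at least $1-\delta/3$.

Let $\mathcal H=\{c^T\widehat F_v:v\in\mathcal W,\ \|c\|_2=p_{\min}\}$. Its members are bounded by one, and $D=O(k\log(nm/p_{\min}))$. Apply Theorem 1 on fresh data, with $f\equiv p$ and failure probability $\delta/3$. A polynomial $n$ ensures $\rho\le p_{\min}\zeta^2$.

**Step 2: the features are as informative as $A$.** Fix $w$ and $\Sigma$ as in the theorem, and put $\beta=\min\{\epsilon^2,\epsilon\delta/k\}$. Then $w_y\ge\sqrt{\Sigma_{yy}}\ge1/m\ge\rho$, and $r\le\zeta^2$.

Take $u\in\mathcal T$ with $|u|_w=1$. Choose $c$ to be the positive multiple of $\Sigma^{-1}u$ with $\|c\|_2=p_{\min}$, and put $\sigma^2=c^T\Sigma c$. Then $\sigma\ge p_{\min}/m$, so $\zeta\le\epsilon\sigma/m$. Also,

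$$\frac{c^Tu}\sigma=\sqrt{u^T\Sigma^{-1}u}\ge\max_y\frac{|u_y|}{\sqrt{\Sigma_{yy}}}\ge\frac1\beta. \tag{9}$$

Let $\mu(t)$ be the mean of $c^TA$ under the shift $w+tu$. For $0\le t\le\epsilon$, condition 1 bounds the bias by $\sigma$. Hence $\mu(\epsilon)-\mu(0)\ge\epsilon\,c^Tu-2\sigma$.

Differentiating the product measure gives $\mu'(t)=m\,\mathbb E_u[c^TF_{w+tu}]$. By the mean value theorem, there is a point $v=w+tu$ with $0\le t\le\epsilon$ such that $h=c^TF_v$ satisfies

$$m\,\mathbb E_uh\ge c^Tu-2\sigma/\epsilon.$$

Under the shift $v$, the variables $h(x_i)-\mathbb E_vh$ are projections of $c^TA$ onto $m$ mutually orthogonal subspaces of centered variables. Bessel's inequality gives $m\,\mathrm{Var}_vh\le\sigma^2$. Since $w\le v/(1-\epsilon)$, it follows that $\mathrm{Var}_wh\le\sigma^2/(m(1-\epsilon))$.

The feature $\widehat h=c^T\widehat F_v\in\mathcal H$ is within $\zeta$ of $h$ in $L^2(P_w)$. Therefore

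$$m\,\mathbb E_u\widehat h\ge c^Tu-3\sigma/\epsilon,\qquad\sqrt{\mathrm{Var}_w\widehat h+r}\le(1+3\epsilon)\,\sigma/\sqrt m.$$

Using (9), $\beta\le\epsilon^2$ and homogeneity, we obtain

$$m\,I_{\mathcal H}(u)\ge(1-6\epsilon)^2\,u^T\Sigma^{-1}u\qquad\text{for all }u\in\mathcal T. \tag{10}$$

**Step 3: conclusion.** By (9) and (10), $m\kappa\ge1/(4\beta^2)\ge k^2/(4\epsilon^2\delta^2)$. Also $mr\le\epsilon^2$. For small $\epsilon$, Theorem 3 therefore applies, with $\sqrt{r/\kappa}\le\epsilon$.

By (10), $V(c)/m\le(1+C\epsilon)\,c^T\Sigma c$ for every $c$, which bounds the covariance of $Z$. With probability at least $1-\delta$,

$$E^T\Sigma^{-1}E\le4m\,I_{\mathcal H}(E)\le C\Big(mr+\frac{k^2}{\delta^2m\kappa}\Big)\le C\epsilon^2.\qquad∎$$

## C Proofs from Section 6

### Proof of Theorem 5

The upper bound follows from Theorem 1 with $\mathcal H=\mathcal H_f$, and Corollary 1 with $B=2$ and $m=\infty$. Both lower bounds come from one reduction.

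**Step 1: the instance.** Fix $q\ge2$ and $0<\alpha\le1/2$. Draw $(\ell_1,\dots,\ell_q)$ uniformly in the *null* case, and from $\mathcal D_{\omega,\alpha}$ in the *planted* case. Draw an independent uniform label $y$, and set

$$x=f(x)=\frac{e_y+e_{\ell_1}+\dots+e_{\ell_q}}{q+1}.$$

In both cases $\mathbb E_sf=\mathbf 1/k$, and $C_f\Delta=\Delta/(k(q+1))$ for $\Delta\in\mathcal T$. Let

$$\epsilon=\frac\alpha{400(q+1)9^q}.$$

Write $\mathbb E_0$ for the null expectation, and put $d_0(g)=\mathbb E_0\|g-f\|_1$. We show that $d_0$ separates the two cases for any successful output $g$.

**Step 2: the null case.** By exchangeability, $f$ is the true posterior. Condition (a) then gives $\mathbb E_0\|g-f\|_2^2\le\epsilon^2$. Since $f$ has at most $q+1$ nonzero coordinates,

$$\|g-f\|_1=2\sum_\ell(f_\ell-g_\ell)^+\le2\sqrt{q+1}\,\|g-f\|_2.$$

Hence $d_0(g)\le2(q+1)\epsilon$.

**Step 3: the planted case.** Consider the shift $w_\ell=1+\omega(\ell)/2$, and define

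$$\Gamma(g)=\mathbb E_w\frac1{g^Tw}-1,\qquad d_1=\mathbb E_s\|g-f\|_1.$$

We have $\mathbb E_0[w_y/f^Tw]=1$. Using $1/a=\int_0^\infty e^{-ta}\,dt$ and independence under the null,

$$|\Gamma(f)|=\alpha\left|\mathbb E_0\frac{w_y\prod_j\omega(\ell_j)}{f^Tw}\right|=\alpha(q+1)\int_0^\infty\mathbb E_0[w_ye^{-tw_y}]\,\big(e^{-t}\sinh(t/2)\big)^q\,dt.$$

For $1\le t\le2$, the first factor in the integrand is at least $1/(4e)$, and $e^{-t}\sinh(t/2)\ge1/9$. Therefore

$$|\Gamma(f)|\ge\alpha\,9^{-q}/4=100(q+1)\epsilon. \tag{11}$$

All entries of $w$ lie in $[1/2,3/2]$, and $|(g-f)^Tw|\le\|g-f\|_1/2$. Hence

$$|\Gamma(g)-\Gamma(f)|\le3d_1. \tag{12}$$

Let $\Delta=w_g-w$. For $v\in\mathcal W_2$, the one-sided derivative of the population objective from $w_g$ toward $v$ is nonpositive. By monotone convergence, this says that $\mathbb E_w[g^Tv/g^Tw_g]\le1$. The inequality $1/b\ge1/a-(b-a)/a^2$ then gives

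$$\mathbb E_w\frac{g^Tv}{g^Tw}-1\le\mathbb E_w\frac{(g^Tv)\,|g^T\Delta|}{(g^Tw)^2}\le12\,\mathbb E_s|g^T\Delta|.$$

The left side equals $\Gamma(g)$ for $v=\mathbf 1$, and $-\Gamma(g)$ for $v=2w-\mathbf 1$. Condition (b) gives $\|\Delta\|_1/k\le(q+1)\epsilon$, and we have $\|\Delta\|_\infty\le3/2$. Thus

$$|\Gamma(g)|\le12\Big(\frac{\|\Delta\|_1}k+\frac32d_1\Big)\le12(q+1)\epsilon+18d_1. \tag{13}$$

Combining (11)–(13) gives $d_1\ge4(q+1)\epsilon$. The planted law has density at most $3/2$ relative to the null, so

$$d_0(g)\ge\tfrac83(q+1)\epsilon.$$

Comparing $d_0(g)$ with $\frac73(q+1)\epsilon$ therefore distinguishes the two cases, with probability at least $3/4$ in each.

**Step 4: the sample lower bound.** Take $q=2$, so that $\alpha$ is a constant multiple of $\epsilon$. The test above forces total variation distance at least $1/2$ between the null law of $n$ tuples and the planted law averaged over $\omega$. Their chi-square divergence is then at least one.

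Let $\omega,\omega'$ be independent uniform sign vectors. If $2n\alpha^2<d$, then

$$2\le1+\chi^2=\mathbb E\left(1+\alpha^2\frac{(\omega^T\omega')^2}{d^2}\right)^n\le\mathbb E\exp\left(\frac{n\alpha^2(\omega^T\omega')^2}{d^2}\right)\le\left(1-\frac{2n\alpha^2}d\right)^{-1/2}.$$

The last step uses that $\omega^T\omega'/\sqrt d$ is sub-Gaussian with variance proxy one. Whether or not $2n\alpha^2<d$, we conclude that $n\ge3d/(8\alpha^2)=\Omega(k/\epsilon^2)$.

**Step 5: the computational lower bound.** Suppose that a learner has training and evaluation time at most $(k/\epsilon)^a$. Take $\alpha=1/2$, and take the arity $q$ that the noisy XOR hypothesis supplies for the exponent $a+1$. Then $\epsilon$ is a constant, so the learner uses at most $d^{a+1}$ examples for large $d$.

Each example can be built from one input tuple. After training, we estimate $d_0(g)$ to within $\epsilon/2$, with probability $0.99$, from $O(\epsilon^{-2})$ null inputs that we generate ourselves. This gives a polynomial-time distinguisher whose success probability exceeds $2/3$ in both cases, contradicting the hypothesis. ∎
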